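# Noise Estimation in Probabilistic PLS by Reflections: A Short Proof and a Corrected Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-noise fitting of probabilistic partial least squares (PPLS) first estimates the noise variance by an average of trailing sample eigenvalues. The main theorem of Hu and Wang (2026) bounds the error of this average, using eigenspace perturbation theory and operator-norm concentration. We give a short proof that uses neither. For equal spikes, the gap between the estimator and a chi-square variable is a multiple of a log-likelihood ratio, and bisecting the angles between two subspaces bounds its exponential moment. The theorem as printed is false, because of its leading constant and its dependence on the rank and the confidence level. We prove the corrected statement and show that each correction is necessary. Our bound has explicit constants and does not depend on the largest signal variance.

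## 1 Introduction

PPLS explains two views of a sample by shared latent factors and isotropic noise. Hu and Wang (2026) estimate each noise variance first and hold it fixed while fitting the other parameters. Their principal statistical guarantee concerns this first stage.

One view consists of $N$ Gaussian observations in $\mathbb R^p$ with covariance $\Sigma_x=W\Sigma_tW^\top+\sigma_e^2I_p$, where $W$ has $r$ orthonormal columns. The estimator $\hat\sigma_e^2$ averages the $m=p-r$ smallest sample eigenvalues. Let $\theta^2>0$ be the smallest signal variance, and put $\ell=\ln(4/\delta)$. For $N>p$, their Theorem 1 asserts that, with probability at least $1-\delta$ and an absolute constant $C$,

$$
|\hat\sigma_e^2-\sigma_e^2|\le \sigma_e^2\sqrt{\frac{2\ell}{Nm}}+C\,\frac{\|\Sigma_x\|_{\mathrm{op}}^2\,p}{Nm\,\theta^2},\tag{1}
$$

and also that

$$
\mathbb E|\hat\sigma_e^2-\sigma_e^2|\le\frac{2\sigma_e^2}{\sqrt{Nm}}.\tag{2}
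$$

Neither inequality is true in this generality. Three changes are needed. The constants must grow with $r$, a factor that Appendix B.3 of their paper absorbs into $C$. To cover all $\delta$, the leading coefficient in (1) must be $2$ instead of $\sqrt2$. For very small $\delta$, a term linear in $\ell$ must be added. We prove the theorem with these changes and no additional hypothesis.

**This paper makes three contributions.**

1. **A short proof.** Apart from basic linear algebra, the argument consists of one volume inequality, proved in full (Lemma 1), an exchange of two integrals, and the scalar chi-square tail bound.

2. **A stronger bound.** Theorem 1 replaces $\|\Sigma_x\|_{\mathrm{op}}^2/\theta^2$ by the smaller quantity $\sigma_e^2(1+\sigma_e^2/\theta^2)$. Its constants are explicit, and its tail bound does not need $N>p$.

3. **The range of the printed statement.** With $C$ proportional to $r$, inequality (1) holds verbatim for all $\delta\ge0.025$ (Corollary 1). For $\delta\le0.02$ it fails for every $C$ (Proposition 1).

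## 2 Related Work

**Noise estimation.** The estimator is the maximum likelihood estimator for probabilistic PCA (Tipping and Bishop, 1999). Passemier, Li and Yao (2017) prove a central limit theorem for it when $p$ and $N$ grow proportionally, and identify its downward bias. They also recall its classical normal limit for fixed $p$. These two known phenomena underlie the first two counterexamples in Proposition 1.

**Perturbation arguments.** Hu and Wang (2026) compare $\hat\sigma_e^2$ with the average sample variance on the true noise subspace, and we keep this comparison. They bound the difference through the inequalities of von Neumann, Davis–Kahan and Wedin, together with covariance concentration.

The shortest route we know from existing tools uses the curvature lemma of Vu and Lei (2013, Section 4); see also Reiß and Wahl (2020, Section 2.2). It bounds the difference by $r\|\hat S_{xx}-\Sigma_x\|_{\mathrm{op}}^2/(m\theta^2)$, where $\hat S_{xx}$ is the sample covariance. The main work then lies in the concentration theorem for this operator norm, usually proved by a net argument or by Gaussian comparison (Vershynin, 2018). Our proof replaces both the perturbation step and that theorem.

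**Geometry and invariance.** The bisector of two subspaces used in Lemma 1 is classical (Davis, 1958). The spectral shift at the start of that proof appears in Reiß and Wahl (2020, Lemma 2.6). The lemma is a Grassmannian analogue of the dilation argument for Gibbs measures on convex bodies; compare Kalai and Vempala (2006). El Hanchi, Erdogdu and Maddison (2025) study the same trace function along geodesics, within angle $\pi/4$ of its optimizer. Wahl (2020) averages over the orthogonal group to obtain lower bounds for PCA, and Golubev and Spokoiny (2009) bound exponential moments of maximized likelihood ratios in general models. We have not seen Lemma 1, or its use for this estimator, in the literature.

## 3 Model

### 3.1 Basic model and noise estimator

Let $1\le r<p$ and $N\ge2$. We observe $N$ independent copies of

$$
x=tW^\top+e,\qquad t\sim\mathcal N(0,\Sigma_t),\qquad e\sim\mathcal N(0,\sigma_e^2I_p).
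$$

Here $t$ and $e$ are independent, $W^\top W=I_r$, $\Sigma_t=\operatorname{diag}(\theta_{t_1}^2,\dots,\theta_{t_r}^2)\succ0$ and $\sigma_e^2>0$. The second PPLS view has the same form. We write

$$
m=p-r,\qquad n=N-1,\qquad \theta^2=\min_i\theta_{t_i}^2,\qquad \rho=1+\sigma_e^2/\theta^2 .
$$

For a symmetric matrix $M$ with eigenvalues $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$, put $\tau(M)=\sum_{i>r}\lambda_i(M)$. The estimator is $\hat\sigma_e^2=\tau(\hat S_{xx})/m$, where $\hat S_{xx}$ is the centered sample covariance with divisor $N$.

The only concentration result we import is the scalar bound of Laurent and Massart (2000, Lemma 1): for $u>0$,

$$
\Pr\bigl(\chi_k^2-k\ge2\sqrt{ku}+2u\bigr)\le e^{-u},\qquad \Pr\bigl(k-\chi_k^2\ge2\sqrt{ku}\bigr)\le e^{-u}.\tag{3}
$$

### 3.2 Geometric preliminaries

We represent an $r$-dimensional subspace of $\mathbb R^p$ by the reflection that fixes it. Thus $\mathcal G$ denotes the set of symmetric orthogonal $p\times p$ matrices with $r$ eigenvalues $+1$ and $m$ eigenvalues $-1$. This is the Grassmannian, a compact connected analytic manifold of dimension $rm$.

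Let $\mu$ be its volume, that is, $rm$-dimensional Hausdorff measure in the Frobenius metric, scaled to have total mass one. By the definition of Hausdorff measure, a $2$-Lipschitz map enlarges volume by a factor of at most $2^{rm}$.

**Lemma 1 (Doubling).** *Let $M$ be a symmetric $p\times p$ matrix, and let $H(R)=\max_{V\in\mathcal G}\operatorname{tr}(MV)-\operatorname{tr}(MR)$. The maximum equals $\operatorname{tr}M-2\tau(M)$, and*

$$
\int_{\mathcal G}e^{-H/2}\,d\mu\le2^{rm}\int_{\mathcal G}e^{-H}\,d\mu .
$$

The value of the maximum is Ky Fan's principle. For lines in the plane, $H$ is a multiple of $\sin^2\varphi$, where $\varphi$ is the angle to the best line. Halving $\varphi$ halves arc length and at least halves $H$. The proof does the same with matrices.

*Proof.* **Step 1 (The maximizer).** Let $J\in\mathcal G$ act as $+1$ on the first $r$ eigenvectors of $M$ and as $-1$ on the others. Adding a multiple of $I$ to $M$ affects neither assertion, so assume $\lambda_r(M)\ge0\ge\lambda_{r+1}(M)$. Then $M=KJ=JK$ with $K\succeq0$.

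Put $\Gamma_R=(JR+RJ)/2$. We have $\operatorname{tr}(MR)=\operatorname{tr}(K\Gamma_R)$ and $\Gamma_R\preceq I=\Gamma_J$. So the maximum is $\operatorname{tr}(MJ)=\operatorname{tr}M-2\tau(M)$, and

$$
H(R)=\operatorname{tr}K(I-\Gamma_R).
$$

**Step 2 (The bisector).** The analytic function $R\mapsto\det(J+R)$ is nonzero at $J$, hence almost everywhere. For such $R$, take the polar decomposition $J+R=2V\Gamma$, where $V$ is symmetric orthogonal and $0\prec\Gamma\preceq I$.

Squaring gives $2\Gamma^2=I+\Gamma_R$. Since $J$ commutes with $\Gamma_R$, it commutes with $\Gamma$. Therefore

$$
JV+VJ=\tfrac12\bigl(J(J+R)+(J+R)J\bigr)\Gamma^{-1}=(I+\Gamma_R)\Gamma^{-1}=2\Gamma .
$$

If $Ju=\pm u$, this gives $u^\top Vu=\pm u^\top\Gamma u$. So $V$ is positive definite on an $r$-dimensional subspace and negative definite on an $m$-dimensional one, and hence $V\in\mathcal G$. The same identity says that $\Gamma_V=\Gamma$, and multiplying it on the left by $V$ gives $VJV=R$. As $\Gamma^2\preceq\Gamma$,

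$$
H(R)=2\operatorname{tr}K(I-\Gamma^2)\ge2\operatorname{tr}K(I-\Gamma)=2H(V).
$$

**Step 3 (Volume).** By Step 2, the image of $\{H\le h\}$ under $V\mapsto VJV$ contains almost all of $\{H\le2h\}$. This self-map of $\mathcal G$ is $2$-Lipschitz, because

$$
VJV-UJU=(V-U)JV+UJ(V-U).
$$

Hence $\mu\{H/2\le h\}\le2^{rm}\mu\{H\le h\}$. Multiply by $e^{-h}$ and integrate over $h>0$. ∎

## 4 Theoretical Guarantees

### 4.1 The error bound

**Theorem 1 (Error of the spectral noise estimator).** *In the model of Section 3.1, let $\delta\in(0,1)$ and $\ell=\ln(4/\delta)$. With probability at least $1-\delta$,*

$$
|\hat\sigma_e^2-\sigma_e^2|\le2\sigma_e^2\sqrt{\frac{\ell}{Nm}}+4\rho\,\sigma_e^2\,\frac{rm+\ell}{Nm}.\tag{4}
$$

*The mean error satisfies*

$$
\mathbb E|\hat\sigma_e^2-\sigma_e^2|\le\sigma_e^2\sqrt{\frac2{Nm}}+\frac{4\rho\,\sigma_e^2\,r}{N}.\tag{5}
$$

*If $N>p$, then, whatever the signal variances,*

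$$
\mathbb E|\hat\sigma_e^2-\sigma_e^2|\le\frac{9r\,\sigma_e^2}{\sqrt{Nm}}.\tag{6}
$$

*Proof.* **Proof roadmap.** Step 1 writes the estimator as a chi-square variable minus a deficit, and reduces to equal spikes. Step 2 bounds the deficit by Lemma 1. Step 3 reads off the three inequalities. By scaling, assume $\sigma_e^2=1$.

**Step 1 (Reduction to equal spikes).** The matrix $N\hat S_{xx}$ is Wishart with $n$ degrees of freedom. In an eigenbasis of $\Sigma_x$ it has the law of $Z^\top Z$ with $Z=(AL^{1/2},B)$. Here $L=I_r+\Sigma_t$, and $A\in\mathbb R^{n\times r}$ and $B\in\mathbb R^{n\times m}$ have independent standard normal entries. Since $Z^\top Z$ and $ZZ^\top$ share their nonzero eigenvalues, we may take

$$
Nm\,\hat\sigma_e^2=T:=\tau(ALA^\top+BB^\top).
$$

Let $Y=\|B\|_F^2\sim\chi^2_{nm}$. Define the deficit $D=Y-T$ and its equal-spike version

$$
D_s=Y-\tau\bigl((1+s)AA^\top+BB^\top\bigr),\qquad s\ge0 .
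$$

Adding a positive semidefinite matrix lowers no eigenvalue. Hence, for every $s\ge0$,

$$
0\le D\le D_{\theta^2}\le D_0\le D_s+s\|A\|_F^2.\tag{7}
$$

For the first inequality, the top $r$ eigenvalues of $ALA^\top+BB^\top$ sum to at least $\operatorname{tr}(ALA^\top)$. The next two use $L\succeq(1+\theta^2)I_r\succeq I_r$. For the last, adding $sAA^\top$ raises $\tau$ by at most the increase in the trace.

**Step 2 (The deficit as a likelihood ratio).** Fix $s>0$ and put $\rho_s=1+1/s$. For $R\in\mathcal G$, let $f_R$ be the density of an $n\times p$ matrix with independent centered Gaussian rows of covariance $I+s(I+R)/2$. This covariance has determinant $(1+s)^r$ and inverse $I-(I+R)/(2\rho_s)$. Thus

$$
f_R(X)=g(X)\exp\frac{\operatorname{tr}(X^\top XR)}{4\rho_s},
$$

where $g$ does not depend on $R$.

Let $f_*=\max_Rf_R$. Apply Lemma 1 to $M=X^\top X/(4\rho_s)$, for which $e^{-H(R)}=f_R(X)/f_*(X)$. Multiplying by $f_*(X)$ and integrating over $X$ gives

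$$
\int_{\mathcal G}\int\sqrt{f_*f_R}\;dX\,d\mu(R)\le2^{rm}\int_{\mathcal G}\int f_R\;dX\,d\mu(R)=2^{rm}.
$$

The inner integral on the left is the same for all $R$, since an orthogonal substitution $X\mapsto XO$ preserves $f_*$ and conjugates $R$. We evaluate it at $R=\operatorname{diag}(I_r,-I_m)$. There it is the expectation of $\sqrt{f_*/f_R}$ at $X=(\sqrt{1+s}\,A,B)$, and

$$
4\rho_s\ln\frac{f_*(X)}{f_R(X)}=\bigl(\|X\|_F^2-2\tau(X^\top X)\bigr)-\bigl(\|X\|_F^2-2Y\bigr)=2D_s .
$$

We conclude that

$$
\mathbb E\exp\frac{D_s}{4\rho_s}\le2^{rm}.\tag{8}
$$

**Step 3 (Tails and means).** The scaled error is

$$
T-Nm=(Y-nm)-(m+D).\tag{9}
$$

Note that $\rho_{\theta^2}=\rho$, $4\ln2<3$ and $m\le\rho rm$. By (7), (8) and Markov's inequality,

$$
\Pr\bigl(m+D>4\rho(rm+u)\bigr)\le e^{-u},\qquad u>0.\tag{10}
$$

Take $u=\ell$ in (3) and (10). Outside an event of probability at most $3\delta/4$,

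$$
-2\sqrt{Nm\ell}-4\rho(rm+\ell)\le T-Nm\le2\sqrt{Nm\ell}+2\ell ,
$$

which proves (4).

By (8) and Jensen's inequality, $\mathbb ED_s\le3\rho_srm$. Also $\mathbb E|Y-nm|\le\sqrt{2Nm}$. Inserting $0\le D\le D_{\theta^2}$ in (9) proves (5).

Finally, use the last bound in (7) with $s=\sqrt{3m/N}$:

$$
\mathbb E|T-Nm|\le\sqrt{2Nm}+4rm+\frac{3rm}{s}+sNr\le(\sqrt2+4+2\sqrt3)\,r\sqrt{Nm},
$$

where we used $m\le N$. The constant is less than $9$, which proves (6). ∎

### 4.2 Relation to the printed statement

The proof is now complete. This subsection shows that we have given up only what is false in (1) and (2). Throughout, $N>p$.

Let $\xi$ be standard normal and put $q(\delta)=\Pr(|\xi|>\sqrt\ell)$. With $z=\sqrt\ell>1$, we have $q(\delta)/\delta=\frac12e^{z^2}\Pr(\xi>z)$. By the Mills ratio inequality, the logarithmic derivative of this expression in $z$ is at least $2z-(z+1/z)>0$. So $q(\delta)/\delta$ strictly decreases in $\delta$.

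Since $q(0.02)=0.0213\ldots$ and $q(0.025)=0.0242\ldots$, there is a unique $\delta_*\in(0.02,0.025)$ with $q(\delta_*)=\delta_*$.

**Corollary 1 (The bounds of Hu and Wang).**

*(a) For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
|\hat\sigma_e^2-\sigma_e^2|\le2\sigma_e^2\sqrt{\frac\ell{Nm}}+4\,\frac{\|\Sigma_x\|_{\mathrm{op}}^2\,(rp+\ell)}{Nm\,\theta^2}.
$$

*(b) For $\delta>\delta_*$, inequality (1) holds as printed with $C=c(\delta)\,r$. On $0.025\le\delta<1$, the factor $c(\delta)$ can be taken to be an absolute constant.*

*(c) Inequality (2) always holds with $9r$ in place of $2$. It holds as printed when $N\ge47\rho^2r^2m$.*

*Proof.* We have $\rho\sigma_e^2=\sigma_e^2(\sigma_e^2+\theta^2)/\theta^2\le\|\Sigma_x\|_{\mathrm{op}}^2/\theta^2$, so (a) follows from (4). Part (c) follows from (6) and (5), because $\sqrt2+4/\sqrt{47}<2$.

For (b), choose $\varepsilon>0$ with $2\varepsilon\le\delta-q(\delta)$. The value $\varepsilon=0.0003$ serves for all $\delta\ge0.025$. There is a constant $c_\varepsilon$ such that

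$$
\Pr\bigl(|\chi_k^2-k|>z\sqrt{2k}+c_\varepsilon\bigr)\le\Pr(|\xi|>z)+\varepsilon\qquad(k\ge1,\ z\ge0).
$$

For large $k$ this is the central limit theorem, which holds uniformly in $z$. For the finitely many other $k$ it follows from Chebyshev's inequality.

Apply this with $z=\sqrt\ell$, and apply (10) with $u=\ln(1/\varepsilon)$. By (9), with probability at least $1-\delta$,

$$
|T-Nm|\le\sqrt{2Nm\ell}+\bigl(c_\varepsilon+4+4\ln(1/\varepsilon)\bigr)\rho\,rp .
$$

Multiply by $\sigma_e^2/(Nm)$ and use the bound on $\rho\sigma_e^2$ above. ∎

**Proposition 1 (Each correction is necessary).**

*(a) Fix $p$, $r$, $\Sigma_x$ and $C$. If $\delta<\delta_*$, then (1) fails for all large $N$. More generally, no bound $a\sigma_e^2\sqrt{\ell/(Nm)}+O_\delta(1/N)$ with $0<a<2$ holds for every $\delta$.*

*(b) We have $\mathbb E|\hat\sigma_e^2-\sigma_e^2|\ge\sigma_e^2(r+1)/N$. Hence (2) fails whenever $(r+1)^2m>4N$, for example at $(N,p,r)=(2000,500,5)$. Both $C$ in (1) and the constant in (2) must grow at least linearly in $r$.*

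*(c) Fix $N$, $p$, $r$ and $\Sigma_x$. The $(1-\delta)$-quantile of the error grows at least linearly in $\ell$ as $\delta\to0$.*

*Proof.* Take $\sigma_e^2=1$ and keep the notation of Theorem 1.

(a) The bound $\mathbb ED\le3\rho rm$ does not depend on $N$. By (9), $\sqrt{Nm/2}\,(\hat\sigma_e^2-1)$ converges in law to $\xi$. The failure probability of the proposed bound therefore tends to $\Pr(|\xi|>a\sqrt{\ell/2})$.

For $a=\sqrt2$ this limit is $q(\delta)$, which exceeds $\delta$ when $\delta<\delta_*$. For any $a<2$ it equals $e^{-(a^2/4+o(1))\ell}$ as $\ell\to\infty$, and so eventually exceeds $\delta=4e^{-\ell}$.

(b) Let $\Pi$ project $\mathbb R^n$ onto the orthogonal complement of the columns of $A$. It has rank $n-r$ almost surely and is independent of $B$. By Ky Fan's principle,

$$
T\le\operatorname{tr}\bigl(\Pi(ALA^\top+BB^\top)\bigr)=\|\Pi B\|_F^2\sim\chi^2_{(n-r)m}.
$$

Hence $\mathbb E\hat\sigma_e^2\le1-(r+1)/N$, which gives the first claim.

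Now take $p=2r$, $N=2r+1$ and $\Sigma_t=I_r$. Then $\hat\sigma_e^2\le\chi^2_{r^2}/(r(2r+1))$, so the error exceeds $1/3$ with probability tending to one as $r\to\infty$. For fixed $\delta$, the right side of (1) is $O((1+C)/r)$, and $1/\sqrt{Nm}=O(1/r)$. Both constants must therefore be at least of order $r$.

(c) The variable $T$ is homogeneous of degree two in the standard Gaussian matrix $G=(A,B)$. So $T=\|G\|_F^2\,U$, with $U$ independent of $\|G\|_F^2\sim\chi^2_{np}$. Almost surely $Z$ has rank $p>r$, and hence $U>0$. Choose $u>0$ with $\Pr(U\ge u)\ge\frac12$. Since $np\ge2$,

$$
\Pr(T>y)\ge\tfrac12\Pr(\chi_2^2>y/u)=\tfrac12e^{-y/(2u)},\qquad y>0.
$$

So the $(1-\delta)$-quantile of $T$ is at least $2u\ln(1/(2\delta))$. ∎

## 5 Discussion

**What the proof removes.** The three routes to the bound use the following ingredients.

| Component | Hu and Wang | Curvature route | This paper |
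|---|---|---|---|
| Deterministic step | von Neumann, Davis–Kahan, Wedin | Curvature lemma, trace duality | One polar decomposition and a Lipschitz volume bound |
| Random matrix input | Operator-norm concentration | Operator-norm concentration | None beyond the Gaussian density |
| Scalar input | Bernstein's inequality | Chi-square tails | Chi-square tails |

**The matrix estimate as a consequence.** The argument proves the kind of estimate that the other routes import. For $r=1$ and $G=(A,B)$, we have $D_0=\lambda_1(G^\top G)-\|A\|_F^2$. Then (7) and (8), with $s=\sqrt{3m/n}$, give

$$
\mathbb E\lambda_1(G^\top G)\le n+2\sqrt{3np}+3p .
$$

Up to the constants in the last two terms, this is the usual bound on the largest eigenvalue of a Wishart matrix.

**Size of the remainder.** For equal spikes above the detection threshold, the asymptotic bias found by Passemier, Li and Yao (2017), who use the divisor $N-1$, has magnitude $\rho\sigma_e^2r/N$. The second term of (5) is four times this quantity and is valid at every sample size.

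**Scope.** Step 2 of Theorem 1 uses the Gaussian density, and Gaussianity is a hypothesis of the theorem under study. Perturbation arguments have the advantage of extending to other distributions. We do not treat the separate sub-Gaussian and minimax statements of Hu and Wang.

## 6 Conclusion

The error bound for the spectral noise estimator follows from a chi-square tail bound and the single inequality (8). That inequality holds because bisecting a subspace toward the likelihood maximizer at least halves the log-likelihood ratio, at a cost of at most $2^{rm}$ in volume. Two questions are left open here.

**OP1 (Best constant).** For fixed $p$ and $s$, Wilks' theorem gives $D_s/\rho_s$ the limit law $\chi^2_{rm}$. The moment in (8) for that law is $2^{rm/2}$. What is the smallest base that can replace $2$ in (8) for all parameter values?

**OP2 (Unequal spikes).** Step 1 replaces every signal variance by the smallest one. Can the reflection argument replace $\rho r$ in (5) by a constant multiple of $\sum_i(1+\sigma_e^2/\theta_{t_i}^2)$?
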